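# EDGE, CORNER AND CONTRAST PRESERVATION BY GLOBAL MINIMIZERS OF TOTAL SCALED-GRADIENT VARIATION: PIECEWISE-LINEAR IMAGES AND NOISY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known contrast preservation theorems for the total scaled-gradient variation (TSGV) model treat a noise-free disk or corner, and compare it only with prescribed smoothings of itself. We prove local estimates for the global minimizers of the relaxed continuous model. They hold for every fidelity exponent $p\in[1,\infty)$ and every piecewise-linear image whose edges form finitely many $C^1$ arcs. For noise-free data and regularization parameter $\lambda$, the integral of the $p$-th power of the error over a square of side $2r$ is $O(\lambda r)$, independently of the contrast. If the doubled square avoids the edges and the boundary, the mean error is $O((\lambda/r^2)^{1/(p-1)})$ for $p>1$ and exponentially small in $r/\sqrt\lambda$ for $p=1$. Both power laws are sharp in the worst case, and the estimates persist under noise that is weakly small relative to $\lambda$. For a fixed image with Gaussian noise of fixed variance on $n\times n$ pixels, take $p=2$ and $\lambda$ a large multiple of $n^{-1}\log n$. With high probability, the squared error is then $O(n^{-1}\log n)$ overall and $O(n^{-2}\log^2n)$ at a fixed distance from the edges and the boundary. These rates are minimax optimal up to logarithms. For $p=1$, we also treat salt-and-pepper noise of any density below one.

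**Keywords.** Image denoising; total scaled-gradient variation; piecewise-linear structure; contrast preservation; global minimizer; local error estimate.

**AMS subject classifications.** 68U10; 94A08; 49J45; 62G08.

## 1. Introduction

A denoising method receives a corrupted version $f$ of an image $\underline u$ on a rectangle $\Omega\subset\mathbb R^2$. It should return an image with the edges, corners and gray levels of $\underline u$. The total variation (TV) model [12] keeps edges, but it lowers contrast and turns ramps into staircases. The Hessian model [10] keeps ramps, but does not admit jumps. To accommodate both, Wu, Su and Zhang [17] introduced the TSGV model

$$
\inf_u\Big\{E(u):=\lambda\int_\Omega\|\mathrm H_\psi(u)\|_{\mathrm F}\,\mathrm dx+\frac1p\int_\Omega|u-f|^p\,\mathrm dx\Big\},\qquad \mathrm H_\psi(u)=\nabla\big(\psi(|\nabla u|)\nabla u\big),\tag{1.1}
$$

where $\lambda>0$ and $p\in[1,\infty)$. The choice $\psi(s)=(1+s^2)^{-1/2}$ with $p=2$ gives the Weingarten map model [19].

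The main theoretical results of [17] are its Theorems 3.1 and 3.2. They take as data the disk $f_1=h\chi_{B(0,R)}$ or the corner $f_2=h\chi_{(0,R)^2}$. Under three assumptions on $\psi$ and for small $\lambda$, they show that $E(f_i)$ is the infimum of $E$ over a family of smooth symmetric transitions from $0$ to $h$. This type of analysis originates with Zhu and Chan [20] and was continued in [3, 19]. Recently, Su [13] extended it to objects with piecewise $C^2$ boundaries for the related Gauss-map variation model. In these results the data are noise-free and two-valued, and every competitor already has the correct gray levels. They therefore do not describe the minimizers. Nor do they cover the piecewise-linear images for which (1.1) was designed. The subsequent work [14] proves convergence of an algorithm to critical points of a penalized discrete model. A related energy in one dimension was relaxed in [4].

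Error estimates under noise are available for convex models. For discrete TV denoising, Hütter and Rigollet [9] obtained nearly minimax global rates. Zhang [18] obtained elementwise bounds for images that are constant on rectangles. Impulsive noise with $L^1$ fidelity was studied in [8]. These arguments rely on convexity, which (1.1) lacks.

Here we estimate the minimizers of (1.1) themselves, with no restriction on the competitors. We use only the first two assumptions of [17] on $\psi$. The clean image is piecewise linear in the sense of Definition 2.2, which allows curved edges, corners, cusps and junctions. The contributions are the following.

- **Edges and corners.** For noise-free data, every minimizer satisfies $\int|u-\underline u|^p\le C\lambda r$ on every square of side $2r$. The constant depends on the slopes and on the local length of the edges, but not on the heights of the jumps (Theorem 3.1).
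- **Contrast.** If the doubled square lies in one linear piece, the mean error is at most $C(\lambda/r^2)^{1/(p-1)}$ for $p>1$, and it decays exponentially in $r/\sqrt\lambda$ for $p=1$ (Theorem 3.2). Both power laws are sharp in the worst case (Proposition 3.1).
- **Noise.** The same estimates hold under a weak smallness condition on the noise. For Gaussian pixel noise of fixed variance and images of bounded range, one value $\lambda\asymp n^{-1}\log n$ gives the minimax global rate and the parametric rate inside the linear pieces, both up to logarithms (Theorem 4.1). A sufficiently small multiple of this value fails (Proposition 4.1). For $p=1$, impulses may raise almost half of each small block and lower almost half of it (Theorem 4.2).

Our results concern global minimizers of the continuous model, and not the output of a particular algorithm. They are error bounds and do not assert $u=\underline u$. Proposition 3.1 shows that such an identity cannot hold throughout our class of images.

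Section 2 defines the minimizers and proves the basic inequalities. Section 3 contains the preservation theorems, Section 4 applies them to two kinds of noise, and Section 5 concludes.

## 2. The model, its minimizers and piecewise-linear images

All rectangles are open, bounded and parallel to the axes. We write $Q_r$ for a square of side $2r$. Squares $Q_\rho$ in the same formula are concentric. Let $f\in L^p(\Omega)$. From [17] we take the following assumptions.

- Assumption A1: $\psi:[0,\infty)\to(0,\infty)$ is $C^1$ and decreasing.
- Assumption A2: $\phi(s):=s\psi(s)$ satisfies $\phi'>0$ on $[0,\infty)$, and $\phi(s)\to1$ as $s\to\infty$.

Put $\Phi(\xi)=\psi(|\xi|)\xi$ and $\mathcal R(u;A)=\int_A\|\mathrm H_\psi(u)\|_{\mathrm F}$. The map $\Phi$ is $C^1$ and $|\Phi|<1$. The matrix $D\Phi(\xi)$ is symmetric, with eigenvalues $\phi'(|\xi|)\le\psi(|\xi|)$. Hence

$$
\phi'(|\nabla u|)\|\nabla^2u\|_{\mathrm F}\le\|\mathrm H_\psi(u)\|_{\mathrm F}\le\psi(0)\|\nabla^2u\|_{\mathrm F}.\tag{2.1}
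$$

Let $E_*$ be the infimum of $E$ over $C^\infty(\mathbb R^2)$. Since $D\Phi$ is bounded and continuous, $E$ is continuous on $W^{2,1}(\Omega)$. Thus $E_*$ is also its infimum on that space.

**Definition 2.1.** An *$\varepsilon$-minimizer* is a function $u\in C^\infty(\mathbb R^2)$ with $E(u)\le E_*+\varepsilon$. A *minimizer* is an almost everywhere limit on $\Omega$ of $\varepsilon_k$-minimizers with $\varepsilon_k\to0$.

These are exactly the global minimizers of the lower semicontinuous envelope of $E$ for convergence in measure. They may have jumps.

For a compact set $S$, let $S_\delta=\{x:\operatorname{dist}(x,S)<\delta\}$.

**Definition 2.2.** Let $L\ge0$ and $\Lambda\ge1$. A bounded function $\underline u$ on $\Omega$ belongs to $\mathrm{PL}(L,\Lambda)$ if there is a compact set $K$ with the following properties. On each component of $\Omega\setminus K$, the function $\underline u$ is affine with $|\nabla\underline u|\le L$. Moreover,

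$$
|K_\delta\cap Q_r|\le\Lambda r\delta\quad\text{for all squares }Q_r\text{ and all }\delta>0.\tag{2.2}
$$

Every finite union of compact regular $C^1$ arcs satisfies (2.2) for some $\Lambda$, since it is covered by finitely many Lipschitz graphs. The jumps across $K$ are unrestricted.

From now on $\underline u\in\mathrm{PL}(L,\Lambda)$. Positive constants $C,c$, with or without subscripts, depend only on $\psi,p,L$ and the number $\kappa$ of Section 3. For smooth $u$, we write on $\Omega\setminus K$

$$
v=u-\underline u,\qquad z=\min\{|\nabla v|,1\},\qquad W=\Phi(\nabla u)-\Phi(\nabla\underline u).
$$

Almost everywhere,

$$
|W|\le Cz,\qquad W\cdot\nabla v\ge c\,z|\nabla v|,\qquad|\nabla z|\le C\|\mathrm H_\psi(u)\|_{\mathrm F}.\tag{2.3}
$$

The first inequality holds because $\Phi$ is bounded and Lipschitz. For the second, write $W=\int_0^1D\Phi(\nabla\underline u+t\nabla v)\nabla v\,\mathrm dt$. After taking the product with $\nabla v$, keep only $t\le1/|\nabla v|$ and use $\min_{[0,L+1]}\phi'>0$. The third inequality follows from (2.1).

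Let $\mathcal M(S)=\limsup_{\delta\to0}|S_\delta|/(2\delta)$ be the upper Minkowski content. It is finitely subadditive. It equals the length $\mathcal H^1(S)$ if $S$ is a compact subset of finitely many $C^1$ arcs [6, Theorem 3.2.39]. The cutoffs

$$
\zeta_\delta=\min\{1,(\operatorname{dist}(\cdot,S)/\delta-1)_+\}\quad\text{satisfy}\quad\limsup_{\delta\to0}\int|\nabla\zeta_\delta|\le4\mathcal M(S).\tag{2.4}
$$

They vanish near $S$ and increase to $1$ off $S$.

The first lemma shows that any cut can be made at a cost proportional to its length. It uses Schoenberg's spline operator; see [2].

**Lemma 2.1.** *Let $S$ be compact with $\mathcal M(S)<\infty$. Let $g:\mathbb R^2\to\mathbb R$ be $C^2$ off $S$. Suppose that $g$ and $\nabla^2g|_{\mathbb R^2\setminus S}$ are bounded on bounded sets. Then*

$$
E_*\le\lambda\mathcal R(g;\Omega\setminus S)+C\lambda\mathcal M(S)+\frac1p\int_\Omega|g-f|^p.
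$$

*Proof.* First let $P$ be a polynomial of degree at most six, and restrict $\xi=\nabla P$ to a line parallel to an axis. Suppose $\xi\not\equiv0$ on the line. The derivatives of $|\xi|^2$, $\xi_1/|\xi|$ and $\xi_2/|\xi|$ have the signs of polynomials of bounded degree. Hence the line splits into a bounded number of intervals on which $\phi(|\xi|)$, $\xi_1/|\xi|$ and $\xi_2/|\xi|$ are monotone. These functions are bounded by $1$, so the variation of $\Phi(\xi)=\phi(|\xi|)\xi/|\xi|$ on the line is bounded by an absolute constant. Fubini's theorem gives

$$
\mathcal R(P;Q)\le C\delta\quad\text{for every square }Q\text{ of side }\delta.\tag{2.5}
$$

Let $B$ be the tensor product of two centered cubic B-splines, and put

$$
g_\delta(x)=\sum_{j\in\mathbb Z^2}g(\delta j)B(x/\delta-j).
$$

This function is $C^2$, and it is a polynomial of degree at most six on each cell of the grid. It is bounded on $\Omega$ uniformly for $\delta\le1$. Its values near $x$ involve only nodes within distance $3\delta$ of $x$.

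The operator $g\mapsto g_\delta$ reproduces affine functions, and it changes a quadratic polynomial by a constant of order $\delta^2$. Subtracting the second-order Taylor polynomial of $g$ at $x$ shows two things. First, $\nabla^2g_\delta(x)$ is bounded, uniformly in $\delta\le1$ and in $x\in\Omega$ with $\operatorname{dist}(x,S)>3\delta$. Second, $g_\delta$ and its first two derivatives converge pointwise off $S$ to those of $g$.

The cells that come within $3\delta$ of $S$ lie in $S_{5\delta}$, so there are at most $(10\mathcal M(S)+o(1))/\delta$ of them. Apply (2.5) on these cells and dominated convergence on the others. Since $|S|=0$, the fidelity terms also converge. The lemma follows from $E_*\le E(g_\delta)$. ∎

The regularizer does not bound the total variation of $v$. The next lemma shows that it does bound the variation within each bounded range of gray levels.

**Lemma 2.2.** *Let $u$ be smooth. Let $\gamma\ge0$ be a step function with compact support, and put $\gamma_1=\int\gamma$ and $\gamma_\infty=\sup\gamma$. For every Lipschitz function $\zeta\ge0$ with compact support in $\Omega\setminus K$,*

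$$
\int\zeta\gamma(v)z|\nabla v|\le C\gamma_1\int\big(\zeta\|\mathrm H_\psi(u)\|_{\mathrm F}+z|\nabla\zeta|\big),\tag{2.6}
$$

$$
\int\zeta\gamma(v)|\nabla v|\le\gamma_\infty\int\zeta z+C\gamma_1\int\big(\zeta\|\mathrm H_\psi(u)\|_{\mathrm F}+z|\nabla\zeta|\big).\tag{2.7}
$$

*For every rectangle $U\subset\Omega\cap Q_r$,*

$$
\int_{U\setminus K}\gamma(v)|\nabla v|\le\gamma_\infty\int_Uz+C\gamma_1\big(\mathcal R(u;U)+\Lambda r\big).\tag{2.8}
$$

*Proof.* Let $\Gamma(t)=\int_0^t\gamma$, so that $|\Gamma|\le\gamma_1$. Integration by parts gives

$$
\int\zeta\gamma(v)\,W\cdot\nabla v=-\int\Gamma(v)\,(\zeta\operatorname{div}W+W\cdot\nabla\zeta).
$$

Off $K$ we have $\operatorname{div}W=\operatorname{tr}\mathrm H_\psi(u)$, so (2.3) yields (2.6). The inequality $|\nabla v|\le z+z|\nabla v|$ then gives (2.7).

Finally, let $S=\partial U\cup(K\cap\overline U)$. By (2.2), $\mathcal M(S)\le(8+\Lambda)r$. Take $\zeta=\zeta_\delta\chi_U$ in (2.7) and let $\delta\to0$ to get (2.8). ∎

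**Proposition 2.1.** *Every minimizing sequence has a subsequence that converges almost everywhere to a function in $L^p(\Omega)$. In particular, minimizers exist.*

*Proof.* Let $T_M(t)=\max\{-M,\min\{t,M\}\}$. Apply (2.8) with $\underline u=0$, $U=\Omega$ and $\gamma=\chi_{(-M,M)}$. It shows that $T_M(u_k)$ is bounded in $W^{1,1}(\Omega)$ for each $M$. By Rellich's theorem and a diagonal argument, a subsequence of $u_k$ converges almost everywhere in $[-\infty,\infty]$. The sequence is bounded in $L^p$, so the limit lies in $L^p$ by Fatou's lemma. ∎

We also need an interpolation inequality. For a given length $\ell>0$, put

$$
\mathcal D(A)=\mathcal R(u;A)+\ell^{-2}\int_A|v|.
$$

**Lemma 2.3.** *Let $A\subset\Omega$ be a rectangle with both sides at least $\ell$, or a frame $Q_{\rho+\ell}\setminus\overline Q_\rho$. If $u$ is smooth and $\underline u$ is affine on $A$, then*

$$
\int_Az\le C\ell\,\mathcal D(A).
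$$

*Proof.* Up to a null set, $A$ is covered with bounded overlap by squares of side $\ell$ contained in it. By the scaling $u\mapsto u(\ell\,\cdot)/\ell$, we may assume that $\ell=1$ and $A$ is a unit square. Put $D=\mathcal D(A)$, which we may assume positive, and $\bar z=\int_Az$.

By (2.3) and Poincaré's inequality, $\int_A|z-\bar z|\le C_1D$. If $\bar z\le32C_1D$, we are done. Otherwise each of the sets $\{z<\bar z/2\}$ and $\{|v|\ge16D\}$ has area at most $1/16$ in $A$.

Use (2.6) with $\gamma=\chi_{(-16D,16D)}$ and a fixed cutoff that equals $1$ on the concentric square of side $1/2$. Since $z|\nabla v|\ge z^2$, we get

$$
\bar z^2/32\le CD(D+\bar z)\le CD\bar z.
$$

Hence $\bar z\le CD$. ∎

## 3. Edge and corner contrast preservation properties of the minimizers

We first describe the admissible noise. Let

$$
F(x,t)=\frac1p\big(|\underline u(x)+t-f(x)|^p-|\underline u(x)-f(x)|^p\big)
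$$

be the change in the fidelity caused by an error $t$ at $x$. On a rectangle $U\subset\Omega$, consider fields

$$
Y(x,t)=\sum_j\chi_{I_j}(t)Y_j(x).
$$

Here the $I_j$ are finitely many disjoint bounded intervals, and the vector fields $Y_j$ and their distributional divergences are bounded on $U$. Set

$$
\mathcal N(x,t)=\int_0^t\operatorname{div}_xY(x,s)\,\mathrm ds,\qquad\gamma(t)=\|Y(\cdot,t)\|_{L^\infty(U)},
$$

and define $\gamma_1,\gamma_\infty$ as in Lemma 2.2.

- Assumption N on $U$: there are such a field $Y$, a number $\kappa\in(0,1]$ and a function $0\le\beta\in L^1(U)$ such that, for almost every $x\in U$ and all $t$,

$$
\kappa|t|^p-\beta(x)\le F(x,t)+\mathcal N(x,t)\le\kappa^{-1}|t|^p+\beta(x).\tag{3.1}
$$

If $f=\underline u$ on $U$, this holds with $Y=0$, $\beta=0$ and $\kappa=1/p$. In general, $\mathcal N$ removes the oscillating part of the noise, and $\beta$ accounts for the remainder. Measuring oscillation by the size of a field with prescribed divergence is Meyer's idea [11]. We allow the field to depend on the level $t$.

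**Lemma 3.1.** *Let $V\subset U$ be a rectangle, let $S$ be compact with $\mathcal M(S)<\infty$, and let $v_1,v_2\in C^1(V\setminus S)$. Suppose that $\partial V\subset S$, or that $v_1=v_2$ near $\partial V$. Then*

$$
\Big|\int_V\big(\mathcal N(x,v_1)-\mathcal N(x,v_2)\big)\Big|\le\sum_{i=1}^2\int_{V\setminus S}\gamma(v_i)|\nabla v_i|+4\gamma_1\mathcal M(S).
$$

*Proof.* Put $G_j(t)=\int_0^t\chi_{I_j}$, so that $\mathcal N=\sum_jG_j(t)\operatorname{div}Y_j$. The function $\zeta_\delta(G_j(v_1)-G_j(v_2))$ is Lipschitz with compact support in $V$. Integrate it by parts against $\operatorname{div}Y_j$ and sum over $j$. We have, almost everywhere,

$$
\sum_j\|Y_j\|_\infty|\nabla G_j(v_i)|=\gamma(v_i)|\nabla v_i|,\qquad\sum_j\|Y_j\|_\infty|G_j(v_1)-G_j(v_2)|\le\gamma_1.
$$

Since $\mathcal N$ is bounded, we can let $\delta\to0$ and use (2.4). ∎

For smooth $u$, define the local energy

$$
\mathcal E(A)=\lambda\mathcal R(u;A)+\int_A|v|^p.
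$$

Below, $c_0>0$ is a small constant depending only on $\psi,p,L,\kappa$. It is fixed in the next two proofs.

**Theorem 3.1.** *Let $\psi$ satisfy A1–A2, $p\in[1,\infty)$ and $\underline u\in\mathrm{PL}(L,\Lambda)$. Suppose that Assumption N holds on $U=Q_r\cap\Omega$ with $\gamma_1+r\gamma_\infty\le c_0\lambda$. Then every minimizer $u$ of (1.1) satisfies*

$$
\int_U|u-\underline u|^p\le C\Big(\Lambda\lambda r+\int_U\beta\Big).\tag{3.2}
$$

*Proof.* Let $u$ first be an $\varepsilon$-minimizer. Put $g=\underline u$ on $U$ and $g=u$ elsewhere. Let $S=\partial U\cup(K\cap\overline U)$, so that $\mathcal M(S)\le9\Lambda r$. Apply Lemma 2.1 and cancel the contributions from outside $U$. This gives

$$
\lambda\mathcal R(u;U)+\int_UF(x,v)\le C\Lambda\lambda r+\varepsilon.
$$

By Lemma 3.1 with $v_2=0$, and by (2.8),

$$
\Big|\int_U\mathcal N(x,v)\Big|\le4r^2\gamma_\infty+C\gamma_1\big(\mathcal R(u;U)+\Lambda r\big)\le Cc_0\lambda\big(\mathcal R(u;U)+\Lambda r\big).
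$$

Choose $c_0$ so that $Cc_0\le1/2$ here. The lower bound in (3.1) then yields

$$
\mathcal E(U)\le C\Big(\Lambda\lambda r+\int_U\beta+\varepsilon\Big).\tag{3.3}
$$

Fatou's lemma gives (3.2) for minimizers. ∎

Nothing is assumed about the noise outside $U$. When $\beta=0$, the theorem implies

$$
\big|\{x\in Q_r\cap\Omega:|u-\underline u|\ge h/4\}\big|\le C\Lambda\,r\,\lambda/h^p\qquad(h>0).
$$

Thus an edge, corner or junction of contrast $h$ is recovered on all but a small fraction of any surrounding square with $r\gg\Lambda\lambda/h^p$.

We next consider a square that contains no edge. The usual way to localize is to multiply $v$ by a cutoff. Where $|\nabla v|$ is large, this can raise the regularizer uncontrollably, because flattening a steep function undoes the saturation of $\Phi$. We therefore use the cutoff only where $|\nabla v|$ is small, and separate the two regions by a cut. Choosing a short cut by the coarea formula is familiar from free discontinuity problems [5]. The last step of the proof is Widman's hole-filling device [16].

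**Lemma 3.2.** *Let $\underline u$ be affine on $Q_{2r}\subset\Omega$. Suppose that Assumption N holds there with $\gamma_1+2r\gamma_\infty\le c_0\lambda$. Let $u$ be an $\varepsilon$-minimizer, and put $\Delta=\varepsilon+\int_{Q_{2r}}\beta$. There is $\vartheta\in(0,1)$, depending only on $\psi,p,L,\kappa$, such that*

$$
\mathcal E(Q_\rho)\le\vartheta\,\mathcal E(Q_{\rho+2\ell})+C(b_\ell+\Delta)\qquad\text{whenever }r\le\rho<\rho+2\ell\le2r.\tag{3.4}
$$

*For $p>1$, $\ell$ is arbitrary and $b_\ell=r^2(\lambda/\ell^2)^{p'}$ with $p'=p/(p-1)$. For $p=1$, we require $\ell=\sqrt\lambda$ and put $b_\ell=0$.*

*Proof.* Replace $\underline u$ by its affine extension to the plane, so that $v$ is smooth everywhere. Write $V=Q_{\rho+\ell}$, $V'=Q_{\rho+2\ell}$ and $A=V\setminus\overline Q_\rho$.

*Step 1: the competitor.* Take a smooth function $0\le\theta\le1$ that vanishes on $Q_{\rho+\ell/3}$ and equals $1$ outside $Q_{\rho+2\ell/3}$, with $|\nabla\theta|\le C/\ell$ and $\|\nabla^2\theta\|_{\mathrm F}\le C/\ell^2$.

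By averaging and Lemma 2.3, there is $\rho'\in(\rho,\rho+\ell/3)$ with

$$
\int_{\partial Q_{\rho'}}z\,\mathrm d\mathcal H^1\le C\ell^{-1}\int_Az\le C\mathcal D(A).
$$

By the coarea formula for $z$, Sard's theorem and (2.3), there is a regular value $\tau\in(1/2,1)$ of $|\nabla v|$ with

$$
\mathcal H^1(A\cap\{|\nabla v|=\tau\})\le C\mathcal R(u;A).
$$

Define

$$
\tilde v=\begin{cases}0&\text{in }Q_{\rho'},\\ \theta v&\text{outside }Q_{\rho'},\text{ where }|\nabla v|<\tau,\\ v&\text{outside }Q_{\rho'},\text{ where }|\nabla v|\ge\tau.\end{cases}
$$

Then $\tilde v=v$ outside $\overline Q_{\rho+2\ell/3}$, and $|\tilde v|\le|v|\chi_A$ in $V$. The function $\tilde v$ is smooth off the compact set

$$
S=\big(\{|\nabla v|=\tau\}\cap(\overline Q_{\rho+2\ell/3}\setminus Q_{\rho'})\big)\cup\big(\partial Q_{\rho'}\cap\{|\nabla v|\ge\tau\}\big).
$$

This set lies in finitely many smooth arcs, and $z>1/2$ on it. Our choices of $\rho'$ and $\tau$ therefore give $\mathcal M(S)\le C\mathcal D(A)$.

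Let $g=\underline u+\tilde v$. In the first region of the definition, $\mathrm H_\psi(g)=0$. In the third, $\mathrm H_\psi(g)=\mathrm H_\psi(u)$. In the second, $|\nabla v|=z$ and $|\nabla u|\le L+1$, so (2.1) gives

$$
\|\mathrm H_\psi(g)\|_{\mathrm F}\le\psi(0)\|\nabla^2(\theta v)\|_{\mathrm F}\le C\big(\|\mathrm H_\psi(u)\|_{\mathrm F}+\ell^{-1}z+\ell^{-2}|v|\big).
$$

By Lemma 2.3, $\mathcal R(g;V\setminus S)\le C\mathcal D(A)$. Lemma 2.1 now yields

$$
\lambda\mathcal R(u;V)+\int_VF(x,v)\le C\lambda\mathcal D(A)+\int_VF(x,\tilde v)+\varepsilon.
$$

Using both bounds in (3.1), we obtain

$$
\kappa\,\mathcal E(Q_\rho)\le C\lambda\mathcal D(A)+\kappa^{-1}\int_A|v|^p+|I|+2\Delta,\qquad I=\int_V\big(\mathcal N(x,v)-\mathcal N(x,\tilde v)\big).\tag{3.5}
$$

*Step 2: the noise.* On $V\setminus S$,

$$
\gamma(\tilde v)|\nabla\tilde v|\le\gamma(v)|\nabla v|+C\gamma_\infty(z+\ell^{-1}|v|)\chi_A.
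$$

Apply (2.7) with a cutoff supported in $V'$ that equals $1$ on $V$ and has gradient at most $C/\ell$. Together with Lemma 2.3, this gives

$$
\int_V\gamma(v)|\nabla v|\le C(\gamma_1+\ell\gamma_\infty)\mathcal D(V').
$$

Lemma 3.1 and the bound on $\mathcal M(S)$ therefore imply

$$
|I|\le C(\gamma_1+\ell\gamma_\infty)\mathcal D(V')\le Cc_0\lambda\mathcal D(V').
$$

*Step 3: filling the hole.* For $A'=A$ and $A'=V'$ we have $\lambda\mathcal D(A')\le\mathcal E(A')+16b_\ell$. For $p>1$, this follows from $\lambda\ell^{-2}|v|\le|v|^p+(\lambda\ell^{-2})^{p'}$. For $p=1$, it is an identity. Hence (3.5) gives

$$
\kappa\,\mathcal E(Q_\rho)\le C_2\big(\mathcal E(V')-\mathcal E(Q_\rho)\big)+C_2c_0\,\mathcal E(V')+C(b_\ell+\Delta),
$$

where $C_2$ does not depend on $c_0\le1$. Decrease $c_0$ so that $C_2c_0\le\kappa/2$, and add $C_2\mathcal E(Q_\rho)$ to both sides. We obtain (3.4) with $\vartheta=(C_2+\kappa/2)/(C_2+\kappa)$. ∎

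**Theorem 3.2.** *Let $\psi$ satisfy A1–A2 and $p\in[1,\infty)$. Let $\underline u$ be affine on $Q_{2r}\subset\Omega$, with slope at most $L$. Suppose that Assumption N holds there with $\gamma_1+2r\gamma_\infty\le c_0\lambda$. Put*

$$
\Theta=\int_{Q_{2r}}\beta+\begin{cases}r^2(\lambda/r^2)^{p/(p-1)},&p>1,\\ \lambda r\,\mathrm e^{-cr/\sqrt\lambda},&p=1,\end{cases}\qquad\omega=\frac\Theta\lambda+\Big(\frac\Theta{r^2}\Big)^{1/p}.
$$

*Then every minimizer $u$ of (1.1) satisfies*

$$
\int_{Q_r}|u-\underline u|^p\le C\Theta,\tag{3.6}
$$

$$
\big|\{x\in Q_r:|u-\underline u|>C\omega\}\big|\le C\omega^2.\tag{3.7}
$$

*Moreover, for every $M>0$, the total variation of $T_M(u-\underline u)$ in $Q_{r/2}$ is at most $C(M+r)\omega$.*

*Proof.* Let $u$ first be an $\varepsilon$-minimizer with $\varepsilon\le\Theta$. We claim that

$$
\mathcal E(Q_r)\le C\Theta.\tag{3.8}
$$

For $p>1$, we iterate as in [7]. Choose $q\in(0,1)$ with $\vartheta q^{-2p'}<1$. Put $\ell_i=(1-q)q^ir/2$, $\rho_0=r$ and $\rho_{i+1}=\rho_i+2\ell_i<2r$. Applying (3.4) $k$ times gives

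$$
\mathcal E(Q_r)\le\vartheta^k\mathcal E(Q_{2r})+C\sum_{i<k}\vartheta^i\big(q^{-2p'i}r^2(\lambda/r^2)^{p'}+\Delta\big).
$$

Since $\mathcal E(Q_{2r})<\infty$, we may let $k\to\infty$.

For $p=1$, apply (3.4) $k=\lfloor r/(2\sqrt\lambda)\rfloor$ times with $\ell=\sqrt\lambda$. Then use (3.3) on $Q_{2r}$, where we may take $K=\emptyset$. This gives

$$
\mathcal E(Q_r)\le C\vartheta^k(\lambda r+\Delta)+C\Delta.
$$

Thus (3.8) holds in both cases, with $c=\frac12\log(1/\vartheta)$.

By (3.8), Hölder's inequality, (2.3) and Lemma 2.3 with $\ell=r$,

$$
\mathcal R(u;Q_r)+\int_{Q_r}|\nabla z|+r^{-1}\int_{Q_r}z+r^{-2}\int_{Q_r}|v|\le C\omega.\tag{3.9}
$$

On an interval, the supremum of a function is at most its mean plus its variation. Apply this to $z$ on the horizontal and vertical segments that cross $\overline Q_r$. By (3.9),

$$
\int\sup_{x_1}z\,\mathrm dx_2\le C_3\omega,\qquad\int\sup_{x_2}z\,\mathrm dx_1\le C_3\omega.
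$$

Call a segment good if $z<1$ on it. In each direction, the positions of the segments that are not good have measure at most $C_3\omega$. On a good segment $|\nabla v|=z$, so the oscillation of $v$ there is at most $C_3\omega$.

If $C_3\omega\ge r$, then (3.7) is trivial. Otherwise there are good segments in both directions. Let $G$ be their union. Every good horizontal segment meets every good vertical one, so the oscillation of $v$ on $G$ is at most $3C_3\omega$. Also $|Q_r\setminus G|\le C_3^2\omega^2\le r^2$. By the last term in (3.9), $|v|\le C\omega$ at some point of $G$, and hence on all of $G$. This proves (3.7) for $u$.

The variation bound follows from (3.9) and (2.7), with $\gamma=\chi_{(-M,M)}$ and a cutoff between $Q_{r/2}$ and $Q_r$. All three estimates pass to almost everywhere limits, by Fatou's lemma and lower semicontinuity of the total variation. ∎

For $p>1$ and $\beta=0$, we have $\omega=2(\lambda/r^2)^{1/(p-1)}$. The variation bound limits the amount of staircasing on a ramp.

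Both theorems apply to the images $f_1,f_2$ of [17], with $L=0$ and an absolute constant $\Lambda$. For example, let $f=f_1$, and let $u$ be any minimizer for any $\lambda>0$. On the central square $Q_{R/3}$, the mean of $|u-h|$ is at most $C(\lambda/R^2)^{1/(p-1)}$ if $p>1$. It is at most $C(\lambda/R)\mathrm e^{-cR/\sqrt\lambda}$ if $p=1$. Neither bound involves $h$.

We now show that the estimates are sharp even without noise.

**Proposition 3.1.** *There are an integer $N$ and a constant $C_4$, depending only on $\psi$ and $p$, with the following property. Let $\Omega=(-r,r)^2$, $h>0$ and $0<8Ns\le r$. Let $f=h$ on the stripes $8ks<x_1<(8k+4)s$, $0\le k<N$, and $f=0$ elsewhere. Put*

$$
V_0=\bigcup_{k=0}^{2N-1}\big((4k+1)s,(4k+3)s\big)\times(-r/2,r/2).
$$

*If $\lambda\ge C_4h^{p-1}s(h+s)$, then every minimizer satisfies $|V_0\cap\{|u-f|\ge h/4\}|\ge sr$.*

*Proof.* By the reverse Fatou lemma, it suffices to treat smooth $u$ with $E(u)\le2E(0)$. Put $\ell=8Ns$ and $V=(0,\ell)\times(-r,r)$. Since $E(0)=h^p\ell r/p$, we have

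$$
\lambda\mathcal R(u;V)\le2h^p\ell r,\qquad\int_V|u|\le3h\ell r,
$$

where the second bound uses Hölder's inequality. Apply (2.8) and Lemma 2.3 with the reference image $0$ and $\gamma=\chi_{(0,h)}$. This gives

$$
\int_{V\cap\{0<u<h\}}|\nabla u|\le C(\ell+h)\mathcal R(u;V)+Chr,
$$

with $C$ independent of $N$.

Suppose that the conclusion fails. Then, for a set of heights $x_2$ of measure at least $r/2$, each of the $2N$ intervals defining $V_0$ contains a point where $|u-f|<h/4$. At these heights, $u$ crosses $[h/4,3h/4]$ at least $2N-1$ times. So the left side above is at least $(2N-1)hr/4$.

Fix $N$ with $(2N-1)/4\ge C+1$. Then $hr\le C(\ell+h)\cdot2h^p\ell r/\lambda$, which is impossible if $C_4$ is large enough. ∎

These images belong to $\mathrm{PL}(0,8N)$. First fix $h$ and $r$, and take $s=\lambda/(2C_4h^p)$. For all small $\lambda$ we get $\int_\Omega|u-f|^p\ge c\lambda r$, which matches (3.2).

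Next take $r=8Ns$. Up to a null set, $V_0$ consists of $8N^2$ squares $Q_s$, and $f$ is constant on each $Q_{2s}\subset\Omega$. On one of these squares, the $L^p$ mean of the error is at least $ch$. For $p>1$ we may take

$$
h=c\min\big\{(\lambda/s)^{1/p},(\lambda/s^2)^{1/(p-1)}\big\}.
$$

This matches the better of (3.2) and (3.6) for all $\lambda$ and $s$. For $p=1$ and $s\le c\sqrt\lambda$, we may take $h=c\lambda/s$. Thus the decay length $\sqrt\lambda$ in Theorem 3.2 has the correct order.

**Remark 3.1.** The proof of Lemma 2.2 uses only the trace of $\mathrm H_\psi(u)$, and the proof of Lemma 2.1 also applies to the trace. Hence Proposition 2.1 and Theorem 3.1 remain valid for the regularizer $\int|\operatorname{div}\Phi(\nabla u)|$. This includes the mean curvature model [20]. We make no such claim for Theorem 3.2.

## 4. Preservation under Gaussian and impulsive noise

In this section $\Omega=(0,1)^2$ is divided into $n^2$ square pixels $P$ with centers $x_P$, where $n\ge2$. Assumptions A1–A2 remain in force.

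### 4.1. The case of $p=2$

Suppose that

$$
f=\underline u(x_P)+\xi_P\quad\text{on }P,\tag{4.1}
$$

where the $\xi_P$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$.

**Theorem 4.1.** *There are constants $C_5,C$, depending only on $\psi$ and $L$, such that the following holds with probability at least $1-n^{-2}$. Let $\underline u\in\mathrm{PL}(L,\Lambda)$ and $h=\sup\underline u-\inf\underline u$. Let*

$$
\lambda\ge C_5(1+\sigma^2)\frac{\log n}n,
$$

*and let $u$ be any minimizer of (1.1) with $p=2$ and data (4.1).*

*(i) For every square $Q_r$ with $r\le1$,*

$$
\int_{Q_r\cap\Omega}|u-\underline u|^2\le C\Lambda\Big(\lambda+\frac{h^2}n\Big)r.
$$

*(ii) If $r\ge1/n$ and $\underline u$ is affine on $Q_{3r}\subset\Omega$, then*

$$
\frac1{|Q_r|}\int_{Q_r}|u-\underline u|^2\le C\frac{\lambda^2}{r^4}.
$$

*Moreover, $|u-\underline u|\le C\lambda/r^2$ on $Q_r$ outside a set of area at most $C\lambda^2/r^4$.*

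*Proof.* We verify Assumption N by a dyadic construction of the kind used in optimal matching [1]. Let $\eta=\xi_P$ on $P$, and let $J=\lceil\log_2n\rceil$. Extend $\eta$ to $(0,2^J/n)^2$ by further independent pixels. For $0\le j\le J$, let $\eta_j$ be its average on dyadic blocks of $2^j\times2^j$ pixels. Put $\eta_{J+1}=0$.

The orthonormal Haar basis has three functions on each block of level $1,\dots,J$, and one constant function, to which we assign level $J+1$. The coefficients $\langle\eta,w\rangle$ in this basis are independent $N(0,\sigma^2/n^2)$ variables.

Each basis function $w$ is the divergence of a field $Y_w$ with $|Y_w|\le1$ that is affine on each pixel and vanishes off the block of $w$. To obtain it, integrate $w$ in a coordinate direction in which it has mean zero. For the constant function, integrate in $x_1$. Put

$$
Y_j=\sum_{\operatorname{level}(w)\le j}\langle\eta,w\rangle Y_w,\qquad\text{so that}\qquad\operatorname{div}Y_j=\eta-\eta_j.
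$$

On a given pixel, at most $3j$ terms of the sum are nonzero. So each component of $Y_j(x)$ is a centered Gaussian variable with variance at most $3j\sigma^2/n^2$. Its extreme values on the closed pixel occur at the vertices. The variance of $\eta_j(x)$ is at most $4^{-j}\sigma^2$.

In total, we need to bound at most $9n^2(J+2)\le18n^3$ Gaussian variables. Let $\mu=5\sigma\sqrt{\log n}$. Outside an event of probability at most $36n^{3-25/2}\le n^{-2}$, we have on $\Omega$

$$
|\eta_j|\le2^{-j}\mu,\qquad|Y_j|\le\sqrt{6j}\,\mu/n\qquad(0\le j\le J+1).
$$

Now define

$$
Y(\cdot,t)=\begin{cases}0,&|t|\ge4\mu,\\ Y_j,&4\mu2^{-j}\le|t|<8\mu2^{-j},\quad1\le j\le J,\\ Y_{J+1},&|t|<4\mu2^{-J}.\end{cases}
$$

Then $|\eta-\operatorname{div}Y(\cdot,t)|\le|t|/4$ for all $t$. Moreover,

$$
\gamma_1\le\frac{16\mu^2}n\sum_{j\ge1}2^{-j}\sqrt{6j}\le C\sigma^2\frac{\log n}n,\qquad\gamma_\infty\le C\sigma\frac{\log n}n.
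$$

Hence $\gamma_1+2\gamma_\infty\le c_0\lambda$ and $\lambda\ge1/n$, provided $C_5$ is large.

Let $e=\underline u(x_P)-\underline u$ on $P$. We have

$$
F(x,t)+\mathcal N(x,t)=\frac{t^2}2-te-\int_0^t\big(\eta-\operatorname{div}Y(\cdot,s)\big)\,\mathrm ds.
$$

The integral has modulus at most $t^2/8$, and $|te|\le t^2/8+2e^2$. Thus (3.1) holds with $\kappa=1/4$ and $\beta=2e^2$.

On pixels that miss $K$, we have $|e|\le L/n$. The other pixels lie in $K_{2/n}$, and there $|e|\le h$. By (2.2),

$$
\int_{Q_r\cap\Omega}\beta\le8L^2r^2/n^2+4\Lambda h^2r/n.
$$

Part (i) now follows from Theorem 3.1.

In part (ii), every pixel that meets $Q_{2r}$ lies in $Q_{3r}$. Hence $\int_{Q_{2r}}\beta\le32L^2r^2/n^2\le C\lambda^2/r^2$. Theorem 3.2 applies with $\Theta\le C\lambda^2/r^2$ and $\omega\le C\lambda/r^2$. ∎

The term $h^2/n$ is due only to sampling $\underline u$ on the pixels that meet an edge. Fix $\sigma,L,\Lambda$ and a bound on $h$, and take the smallest $\lambda$ allowed by the theorem. Part (i) then locates edges and corners of fixed contrast to within $O(\log n)$ pixels on average, and bounds the total squared error by $O(n^{-1}\log n)$. For fixed $r$, part (ii) gives the uniform error $O(n^{-1}\log n)$ outside a set whose area is that of $O(\log^2n)$ pixels.

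The next result shows that these rates are optimal up to logarithms, and that $\lambda$ cannot have smaller order. Its first part is a standard testing argument [15].

**Proposition 4.1.** *Consider the data (4.1).*

*(i) For any estimator $\hat u$, there is $\underline u\in\mathrm{PL}(0,32)$ with values in $\{0,\sigma\}$ such that $\int_\Omega|\hat u-\underline u|^2\ge c\sigma^2/n$ with probability at least $c$. For any square $Q\subset\Omega$, there is a constant image such that $|Q|^{-1}\int_Q|\hat u-\underline u|^2\ge c\sigma^2/n^2$ with probability at least $c$.*

*(ii) Let $p=2$, $\underline u=0$ and $\lambda\le c\sigma^2n^{-1}\log n$. With probability tending to one as $n\to\infty$, every minimizer satisfies $\int_\Omega u^2\ge c\sigma^2n^{-1/2}$.*

*Proof.* (i) Any test between two equally likely Gaussian laws of equal variance, whose means are one standard deviation apart, errs with probability greater than $0.3$.

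Give the pixels of one row independent uniform values in $\{0,\sigma\}$, and set the other pixels to $0$. The boundaries of the pixels in the row satisfy (2.2) with $\Lambda=32$, as one checks separately for $\delta\ge1/n$ and $\delta<1/n$. Threshold the pixel means of $\hat u$ at $\sigma/2$. The expected fraction of wrongly identified pixels in the row is at least $0.3$, so this fraction is at least $0.15$ with probability at least $0.15$. Each such pixel contributes at least $\sigma^2/(4n^2)$ to the squared error. Some fixed choice of the row therefore has the stated property.

For the second claim, compare the constants $0$ and $\sigma/n$. The mean of the data is a sufficient statistic and has standard deviation $\sigma/n$. Threshold the mean of $\hat u$ on $Q$ at $\sigma/(2n)$.

(ii) Apply Theorem 3.1 on a single pixel $P$, with the constant $\xi_P$ as the reference image and $Y=0$, $\beta=0$. If $c$ is small, it gives

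$$
\int_P|u-\xi_P|^2\le C\lambda/n\le\frac{\sigma^2\log n}{4n^2}.
$$

Hence $\int_Pu^2\ge\sigma^2\log n/(4n^2)$ whenever $\xi_P^2\ge\sigma^2\log n$. The number of such pixels is binomial, with mean at least $cn^{3/2}/\sqrt{\log n}$. It exceeds half its mean with probability tending to one. ∎

### 4.2. The case of $p=1$

Here the noise may be chosen adversarially, subject to a local density bound.

**Theorem 4.2.** *Let $p=1$, $\underline u\in\mathrm{PL}(L,\Lambda)$ and $|f-\underline u|\le M$. Suppose that $\Omega$ is partitioned into finitely many rectangles with sides at most $s$. Suppose that in each of them, each of the sets $\{f>\underline u\}$ and $\{f<\underline u\}$ has area fraction at most $\alpha<1/2$. There are constants $C,c$, depending only on $\psi,L,\alpha$, such that the following holds. If $\lambda\ge C(1+M)s$, then every minimizer satisfies*

$$
\int_{Q_r\cap\Omega}|u-\underline u|\le C\Lambda\lambda r\qquad(r\le1).
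$$

*If in addition $\underline u$ is affine on $Q_{2r}\subset\Omega$, then*

$$
\int_{Q_r}|u-\underline u|\le C\lambda r\,\mathrm e^{-cr/\sqrt\lambda}.
$$

*Proof.* Let $\chi_\pm$ be the characteristic function of $\{\pm(f-\underline u)>0\}$, and let $\bar\chi_\pm\le\alpha$ be its mean on each rectangle. Translate one rectangle to $(0,a)\times(0,b)$. Put $g=\chi_\pm-\bar\chi_\pm$, and let $\bar g(x_2)$ be the horizontal mean of $g$. Define on this rectangle

$$
Y_\pm(x)=\Big(\int_0^{x_1}\big(g(y,x_2)-\bar g(x_2)\big)\,\mathrm dy,\ \int_0^{x_2}\bar g(y)\,\mathrm dy\Big).
$$

The normal component vanishes on the sides. Thus $\operatorname{div}Y_\pm=\chi_\pm-\bar\chi_\pm$ in all of $\Omega$, and $|Y_\pm|\le3s$.

Set $Y(\cdot,t)=\pm2Y_\pm$ for $0<\pm t<M$, and $Y=0$ otherwise. For $\pm t\ge0$,

$$
|t|-2\chi_\pm\min\{|t|,M\}\le F(x,t)\le|t|,\qquad\mathcal N(x,t)=2(\chi_\pm-\bar\chi_\pm)\min\{|t|,M\}.
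$$

Hence $(1-2\alpha)|t|\le F+\mathcal N\le3|t|$. So Assumption N holds with $\beta=0$, $\kappa=\min\{1-2\alpha,1/3\}$, $\gamma_\infty\le6s$ and $\gamma_1\le12Ms$. Theorems 3.1 and 3.2 give the result. ∎

**Corollary 4.1.** *Let $p=1$, $0\le d<1$, and let $\underline u\in\mathrm{PL}(L,\Lambda)$ take values in $[0,1]$. Independently on each pixel, let $f=0$ with probability $d/2$, $f=1$ with probability $d/2$, and $f=\underline u$ otherwise. For $n\ge n_0(d)$, with probability at least $1-n^{-2}$, the estimates of Theorem 4.2 hold for all $\lambda\ge C\sqrt{\log n}/n$. The constants depend only on $\psi,L,d$.*

*Proof.* Let $k=\lceil7(1-d)^{-1}\sqrt{\log n}\rceil$, which is at most $n$ for large $n$. Partition $\Omega$ into blocks whose sides have between $k$ and $2k$ pixels. Put $\alpha=(1+d)/4$.

By Hoeffding's inequality, the fraction of pixels replaced by $1$ in a given block exceeds $\alpha$ with probability at most $\exp(-k^2(1-d)^2/8)\le n^{-5}$. The same holds for the pixels replaced by $0$. Take a union bound over at most $2n^2$ events, and apply Theorem 4.2 with $M=1$ and $s=2k/n$. ∎

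For the smallest such $\lambda$, the mean error on a fixed square away from the edges and the boundary is $O(\exp(-cn^{1/2}(\log n)^{-1/4}))$. This uses the fact that the uncorrupted pixels carry $\underline u$ itself, and not one sample of it.

## 5. Conclusion

Under Assumptions A1–A2, we proved local preservation estimates for the global minimizers of the continuous TSGV model and for piecewise-linear images. The noise-free bounds do not depend on the contrast, and their power laws are sharp in the worst case. For Gaussian noise and images of bounded range, a single regularization parameter attains the optimal global and interior rates up to logarithms. For impulsive noise, the interior error decays exponentially in the distance to the edges. We have not determined whether the exceptional set in (3.7) can be removed, or whether the estimates extend to the critical points computed by the algorithms of [14, 17].

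## REFERENCES

[1] M. Ajtai, J. Komlós, and G. Tusnády, *On optimal matchings*, Combinatorica, 4:259–264, 1984.

[2] C. de Boor, *A Practical Guide to Splines*, Springer, 1978.

[3] C. Brito-Loeza, K. Chen, and V. Uc-Cetina, *Image denoising using the Gaussian curvature of the image surface*, Numer. Meth. Partial Differ. Equ., 32(3):1066–1089, 2016.

[4] G. Dal Maso, I. Fonseca, G. Leoni, and M. Morini, *A higher order model for image restoration: the one-dimensional case*, SIAM J. Math. Anal., 40(6):2351–2391, 2009.

[5] E. De Giorgi, M. Carriero, and A. Leaci, *Existence theorem for a minimum problem with free discontinuity set*, Arch. Ration. Mech. Anal., 108:195–218, 1989.

[6] H. Federer, *Geometric Measure Theory*, Springer, 1969.

[7] M. Giaquinta and E. Giusti, *On the regularity of the minima of variational integrals*, Acta Math., 148:31–46, 1982.

[8] T. Hohage and F. Werner, *Convergence rates for inverse problems with impulsive noise*, SIAM J. Numer. Anal., 52(3):1203–1221, 2014.

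[9] J.-C. Hütter and P. Rigollet, *Optimal rates for total variation denoising*, Proc. 29th Conference on Learning Theory, PMLR 49:1115–1146, 2016.

[10] M. Lysaker, A. Lundervold, and X.-C. Tai, *Noise removal using fourth-order partial differential equation with applications to medical magnetic resonance images in space and time*, IEEE Trans. Image Process., 12(12):1579–1590, 2003.

[11] Y. Meyer, *Oscillating Patterns in Image Processing and Nonlinear Evolution Equations*, Amer. Math. Soc., 2001.

[12] L.I. Rudin, S. Osher, and E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Phys. D, 60:259–268, 1992.

[13] H. Su, *Gauss-map variation for image denoising: geometric analysis and an Anderson-accelerated majorization-minimization method*, arXiv:2610.05801, 2026.

[14] H. Su, C. Wu, H. Chang, and Z. Liu, *A globally convergent algorithm for total scaled-gradient variation via cone-constrained bilinear decomposition*, arXiv:2609.00036, 2026.

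[15] A.B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[16] K.-O. Widman, *Hölder continuity of solutions of elliptic systems*, Manuscripta Math., 5:299–308, 1971.

[17] C. Wu, H. Su, and D. Zhang, *On variational image denoising: a total scaled-gradient variation regularization framework and an accelerated operator-splitting solver*, Commun. Math. Sci., 23(2):329–358, 2025.

[18] T. Zhang, *Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising*, arXiv:2611.40270, 2026.

[19] Q. Zhong, R.W. Liu, and Y. Duan, *Spatially adapted first and second order regularization for image reconstruction: from an image surface perspective*, J. Sci. Comput., 92(2):33, 2022.

[20] W. Zhu and T. Chan, *Image denoising using mean curvature of image surface*, SIAM J. Imag. Sci., 5(1):1–32, 2012.
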